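\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MEC}[1]{\mathrm{MEC}(#1)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pa}{pa}

\title{Counting Markov Equivalence Classes\\ with Skeletons of Unbounded Degree and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of counting the Markov equivalence classes (MECs) of DAGs that have a given skeleton. For a chordal skeleton with $n$ vertices, degree $d$ and treewidth $k$, Sharma gave an algorithm with running time $O(n(2^{O(d^2k^2)}+n^2))$.

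We count the MECs of an arbitrary skeleton in time $(k+1)^{O(w)}n^{O(1)}$. Here $w\le k$ is a variant of treewidth in which every bag may contain one clique of any size free of charge. The problem is therefore polynomial on classes with unbounded degree and treewidth, such as the graphs that become block graphs after a bounded number of vertex deletions. For chordal skeletons, the same method uses $k^k2^{O(k)}n$ arithmetic operations. Both bounds are tight on chordal graphs: the exponent $O(w)$ cannot be replaced by $o(w)$ under ETH, and $k^k$ cannot be replaced by $k^{(1-\varepsilon)k}$ under SETH. We also prove that the problem is \#P-complete on chordal graphs.
\end{abstract}

\section{Introduction}

Graphical models record conditional independence relations among random variables by means of a graph. In a Bayesian network this graph is a directed acyclic graph (DAG). Different DAGs may entail exactly the same relations, in which case they are called Markov equivalent. By a theorem of \citet{verma1990}, this happens precisely when they agree in their skeleton and their v-structures. The classes of this equivalence relation are the Markov equivalence classes (MECs).

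The skeleton has a statistical meaning of its own: two variables are non-adjacent exactly when the DAG makes them independent given some set of other variables. The number of MECs with skeleton $G$ is thus the number of models that remain possible once we know which pairs of variables can be separated. We ask how fast this number can be computed from $G$.

\paragraph{Related Work}
MECs on a given number of vertices were enumerated by \citet{gillispie2002} and studied asymptotically by \citet{schmid2022}. The number of DAGs in one given MEC can be computed in polynomial time \citep{wienobst2021}.

For a given skeleton, \citet{rsu2017,rsu2018} introduced generating functions for the MECs and evaluated them on paths, cycles, stars and some related graphs. \citet{sharma2024} gave an algorithm with running time $O(n(2^{O(d^4k^4)}+n^2))$ for a skeleton with $n$ vertices, degree $d$ and treewidth $k$, and left the complexity of the problem open. The closest work to ours is \citet{sharma2023}, which lowers the running time to $O(n(2^{O(d^2k^2)}+n^2))$ for chordal graphs and to $O(d^2n)$ for trees. Fixed-parameter tractability in $k$ alone can be deduced, without a useful bound, from the characterization of \citet{andersson1997} and the counting meta-theorem of \citet{arnborg1991}. None of these results gives polynomial time when the skeleton contains large cliques.

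The parameter that we use is not new. It is the $1$-$\mathcal H$-treewidth of \citet{jaffke2023}, a relative of the $\mathcal H$-treewidth of \citet{eiben2021}, with $\mathcal H$ the class of complete graphs. We call it the \emph{apex width} for short. It is at most the treewidth, and it is zero on every block graph, however large the cliques are.

\paragraph{Our Contribution and Organization of the Paper}
Our main result (Theorem~\ref{thm:main}) counts the MECs of any graph of treewidth $k$ and apex width $w$ in time
\[
(k+1)^{O(w)}\,n^{O(1)}.
\]
Compared with \citet{sharma2023}, the skeleton need not be chordal, the degree plays no role, and the treewidth moves from the exponent to the base. For fixed $w$ the running time is polynomial, even when $d$ and $k$ are linear in $n$. For chordal graphs we also obtain the bound $k^k2^{O(k)}n$ on the number of arithmetic operations (Theorem~\ref{thm:chordal}).

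We prove matching lower bounds on chordal graphs. There the problem is \#P-complete, and under ETH it has no algorithm with running time $F(w)n^{o(w)}$ (Theorem~\ref{thm:eth}). Under SETH it has none with running time $k^{(1-\varepsilon)k}n^{O(1)}$ (Theorem~\ref{thm:seth}).

The algorithm starts from a formula that expresses the number of MECs as a signed count of weak orders of the vertices. The formula is in the spirit of the theorem of \citet{stanley1973} on acyclic orientations, and its proof uses the covered edges of \citet{chickering1995}. A dynamic program that stored the weak order of a whole bag would need more than $k!$ states. The main step (Lemma~\ref{lem:clique}) sums over all weak orders of a large clique while keeping only $O(w+1)$ counters.

Section~\ref{sec:prelim} gives definitions and the known results that we use. Section~\ref{sec:counting} develops the algorithm. Section~\ref{sec:time} states the upper and lower bounds. The proofs that are not given there appear in the Supplementary Material.

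\section{Preliminary}\label{sec:prelim}

\paragraph{Graph Terminologies}
Undirected graphs are finite and simple. We write $V_G$ for the vertex set of $G$, $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$, and $N[v]$ for the closed neighborhood of $v$. We abbreviate $S\cup\{v\}$ to $S+v$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. A \emph{wedge} is an induced path $a-b-c$, and $b$ is its \emph{middle}.

A graph is \emph{chordal} if it has no induced cycle of length at least four. It is a \emph{block graph} if all its biconnected components are cliques. A \emph{tree decomposition} of $G$ is a tree $T$ with a bag $B_t\subseteq V_G$ at each node, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} is the least possible value of $\max_t|B_t|-1$. A chordal graph has a \emph{clique tree}, a tree decomposition whose at most $n$ bags are its maximal cliques, and one can be found in linear time \citep{blair1993}.

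\begin{definition}[Apex width, after \citealp{jaffke2023}]\label{def:apex}
An \emph{apex decomposition} of $G$ is a tree decomposition with a partition $B_t=X_t\cup Q_t$ of each bag, such that $Q_t$ is a possibly empty clique and $|Q_t\cap B_{t'}|\le1$ for every neighbor $t'$ of $t$. The vertices of $X_t$ are the \emph{apices} of $t$. The width of the decomposition is $\max_t|X_t|$. The \emph{apex width} $w(G)$ is the least width of an apex decomposition.
\end{definition}

\begin{observation}\label{obs:width}
The apex width is at most the treewidth, and it is zero for block graphs. For every $Z\subseteq V_G$, we have $w(G-Z)\le w(G)\le w(G-Z)+|Z|$.
\end{observation}
\begin{proof}
In any tree decomposition, we may let $Q_t$ consist of one vertex of each nonempty bag. In a clique tree of a block graph, we may take $Q_t=B_t$. The two inequalities follow by deleting $Z$ from all bags and by adding $Z$ to all sets $X_t$.
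\end{proof}

\begin{theorem}[\citealp{gallai1961}; see also \citealp{cygan2015}, Chapter 9]\label{thm:gallai}
Given a graph $H$, a set $Y\subseteq V_H$ and an integer $w\ge0$, one can find in polynomial time either $w+1$ vertex-disjoint paths, each joining two distinct vertices of $Y$, or a set of at most $2w$ vertices that meets all such paths.
\end{theorem}

\paragraph{Markov Equivalence Class (MEC)}
The \emph{skeleton} of a DAG is its underlying undirected graph. A \emph{v-structure} is a wedge oriented as $a\to b\leftarrow c$. Following \citet{verma1990}, two acyclic orientations of $G$ belong to the same MEC if, and only if, they have the same v-structures. We regard an MEC as a set of DAGs, and write $\MEC G$ for the set of MECs with skeleton $G$. Let $\pa(v)$ be the set of parents of $v$. An edge $u\to v$ is \emph{covered} if $\pa(v)=\pa(u)+u$.

\begin{lemma}[\citealp{chickering1995}, Lemma 2]\label{lem:chickering}
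If $D$ and $D_0$ are distinct DAGs in one MEC, then some covered edge of $D$ has the opposite orientation in $D_0$.
\end{lemma}

\paragraph{Complexity Assumptions}
The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. The Strong Exponential Time Hypothesis (SETH) says that for every $\delta>0$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$. We use these hypotheses only for lower bounds.

\section{Counting MECs with a skeleton of small apex width}\label{sec:counting}

\begin{problem}[Counting MECs]\label{prob:count}
Given an undirected graph $G$, compute $|\MEC G|$.
\end{problem}

\subsection{Counting MECs by signed rankings}

\begin{definition}[Ranking]
A \emph{ranking} $\pi$ of a finite set $U$ is an ordered partition of $U$ into nonempty \emph{levels}. We write $u<v$ if $u$ is on a lower level than $v$, $u\sim v$ if they are on the same level (\emph{tied}), and $u\le v$ if one of these holds. A ranking with $p$ levels has $p+1$ \emph{gaps}, which lie below, between and above the levels. Its \emph{sign} is $\sgn\pi=(-1)^{|U|-p}$. Its restriction to $S\subseteq U$ is denoted by $\pi|_S$.
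\end{definition}

A set of size $m\ge1$ has at most $m^m$ rankings. Inserting a new vertex into a gap keeps the sign, and inserting it on a level reverses the sign. Suppose that the new vertex is only required to lie in an open interval, whose ends are two given distinct levels or are infinite. The interval contains one more gap than it contains levels, so the sign changes of the permitted insertions add up to $1$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\alpha$ and $\beta$ be rankings of $A$ and $B$ with the same restriction $\sigma$ to $A\cap B$. The signs of the rankings of $A\cup B$ that extend both $\alpha$ and $\beta$ add up to $\sgn\alpha\,\sgn\beta\,\sgn\sigma$.
\end{lemma}
\begin{proof}
Start from $\alpha$ and insert the vertices of $B\setminus A$ one at a time. Let $v$ be the next vertex and $B'$ the part of $B$ already present. If $\beta$ ties $v$ with a vertex of $B'$, there is one insertion, and it contributes the factor $-1$. Otherwise $\beta$ confines $v$ to an open interval, and the insertions together contribute the factor $1$. In both cases the factor is $\sgn(\beta|_{B'+v})\sgn(\beta|_{B'})$. The product of these factors is $\sgn\beta\,\sgn\sigma$.
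\end{proof}

\begin{definition}[Admissible ranking]
A ranking \emph{violates} a wedge $a-b-c$ if $a\le b$, $c\le b$, and at least one of $a,c$ is tied with $b$. A ranking of $U\subseteq V_G$ is \emph{admissible} if it violates no wedge of $G[U]$.
\end{definition}

\begin{theorem}\label{thm:formula}
For every graph $G$, we have $|\MEC G|=\sum_\pi\sgn\pi$, where $\pi$ ranges over the admissible rankings of $V_G$.
\end{theorem}
\begin{proof}
A \emph{pattern} is a partition of $V_G$ into cliques, called \emph{cells}, with an orientation of the edges between different cells, such that
\begin{enumerate}
\item[(i)] contracting the cells creates no directed cycle, and
\item[(ii)] a parent of one vertex of a cell is a parent of all vertices of that cell.
\end{enumerate}
Let $|F|$ be the number of cells of a pattern $F$, and let $n=|V_G|$.

An admissible ranking defines a pattern as follows. No level contains a wedge, so the connected components of each level are cliques. Take them as the cells, and orient all other edges upward. Then (i) is clear, and a failure of (ii) would be a violated wedge.

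Conversely, let $F$ be a pattern, and let $\pi$ tie each cell and have $u<v$ for every edge $u\to v$ of $F$. If $b,c$ are adjacent and tied, they lie in one cell. Any other neighbor $a\le b$ of $b$ is then in that cell or is a parent of it, so $a$ is adjacent to $c$. Hence $\pi$ is admissible, and it defines $F$. To sum the signs of these rankings, insert the cells in a topological order. The first vertex of a cell only has to lie above the parents of the cell, which gives the factor $1$. Each further vertex of the cell gives the factor $-1$. Thus
\begin{equation}\label{eq:pattern}
\sum_{\pi\text{ defines }F}\sgn\pi=(-1)^{n-|F|}.
\end{equation}

Ordering each cell of $F$ linearly produces a DAG. Since the cells are cliques and (ii) holds, no v-structure of this DAG uses an edge inside a cell. All DAGs obtained from $F$ therefore lie in one MEC, which we call $M(F)$. It remains to show that the numbers $(-1)^{n-|F|}$ with $M(F)=M$ add up to $1$ for each MEC $M$.

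Fix $D_0\in M$. For $D\in M$, let $R(D)$ be the set of covered edges of $D$ that are reversed in $D_0$. Given $F$ with $M(F)=M$, order each cell oppositely to $D_0$ to obtain $D\in M$. Let $J$ be the set of edges between consecutive vertices of a cell. Then $J\subseteq R(D)$ by (ii), and $|J|=n-|F|$. The pair $(D,J)$ determines $F$.

We claim that every pair $(D,J)$ with $D\in M$ and $J\subseteq R(D)$ arises in this way. Two covered edges cannot have the same head, because each tail would be a parent of the other. Suppose that $u\to v$ and $u\to v'$ both belong to $R(D)$. Then $\pa(v)=\pa(v')$, so $v$ and $v'$ are non-adjacent. This makes $v\to u\leftarrow v'$ a v-structure of $D_0$ but not of $D$, which is impossible. Hence $J$ partitions $V_G$ into directed paths, some of which may be single vertices. On such a path $u_1\to\dots\to u_r$ we have
\[
\pa(u_i)=\pa(u_1)\cup\{u_1,\dots,u_{i-1}\}.
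\]
So the paths span cliques, $D_0$ orders these cliques oppositely, and (ii) holds when they are taken as cells. Given a directed cycle of cells, choose in each cell a parent of the next cell. By (ii) these vertices form a directed cycle in $D$. Thus (i) holds as well, which proves the claim.

It follows that
\[
\sum_{F:\,M(F)=M}(-1)^{n-|F|}=\sum_{D\in M}\ \sum_{J\subseteq R(D)}(-1)^{|J|}=|\{D\in M:R(D)=\emptyset\}|.
\]
By Lemma~\ref{lem:chickering}, the last set is $\{D_0\}$.
\end{proof}

\subsection{Counting across a small separator}

\begin{definition}[Mark]
For a ranking $\pi$, a set $C$ and a vertex $s\notin C$, the \emph{mark} $\mu_\pi(s,C)$ is $2$ if some neighbor of $s$ in $C$ is tied with $s$. Otherwise it is $1$ if some neighbor of $s$ in $C$ is below $s$, and $0$ if none is. Two marks \emph{clash} if their sum is at least $3$.
\end{definition}

The following is immediate from the definitions.

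\begin{observation}\label{obs:marks}
We have $\mu_\pi(s,C\cup C')=\max\{\mu_\pi(s,C),\mu_\pi(s,C')\}$. If $C$ and $C'$ are disjoint and no edge joins them, then $\pi$ violates a wedge $a-s-a'$ with $a\in C$ and $a'\in C'$ if, and only if, $\mu_\pi(s,C)$ and $\mu_\pi(s,C')$ clash.
\end{observation}

\begin{definition}[Piece and table]
A \emph{piece} is a pair $(C,S)$ of disjoint vertex sets with $N(C)\subseteq S$. We call $S$ its \emph{boundary}. Its \emph{table} has, for each ranking $\sigma$ of $S$ and each $\mu:S\to\{0,1,2\}$, the entry
\[
f_{C,S}(\sigma,\mu)=\sum_\pi\sgn\pi\,\sgn\sigma .
\]
The sum is over the admissible rankings $\pi$ of $C\cup S$ with $\pi|_S=\sigma$ and $\mu_\pi(s,C)=\mu(s)$ for all $s\in S$.
\end{definition}

The only entry of $f_{\emptyset,\emptyset}$ is $1$. By Theorem~\ref{thm:formula}, the only entry of $f_{V_G,\emptyset}$ is $|\MEC G|$.

\begin{lemma}\label{lem:basic}
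Suppose that all pairs below are pieces whose boundaries have at most $m$ vertices, where $m\ge1$. Each of the following takes $m^m2^{O(m)}$ arithmetic operations.
\begin{enumerate}
\item \emph{Introduce:} compute $f_{C,S+v}$ from $f_{C,S}$.
\item \emph{Join:} compute $f_{C\cup C',S}$ from $f_{C,S}$ and $f_{C',S}$, where $C\cap C'=\emptyset$.
\item \emph{Forget:} compute $f_{C+v,S}$ from $f_{C,S+v}$.
\end{enumerate}
\end{lemma}

\subsection{Counting across a large clique}

The next lemma sums out a clique of any size. Each vertex of the clique may carry its own piece and may have arbitrary neighbors among the apices.

\begin{lemma}\label{lem:clique}
Let $Q$ be a clique of size $q\ge1$. Let $X$, $Q$ and the sets $C_v$, $v\in Q$, be pairwise disjoint, and put $W=\bigcup_{v\in Q}C_v$. Suppose that $(Q\cup W,X)$ and all pairs $(C_v,X+v)$ are pieces. Then $f_{Q\cup W,X}$ can be computed from the tables $f_{C_v,X+v}$ with $(q+|X|+2)^{O(|X|+1)}$ arithmetic operations.
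\end{lemma}
\begin{proof}
We treat each ranking $\sigma$ of $X$ separately. If $\sigma$ is not admissible, its entries are zero, so assume that it is. Let $\sigma$ have $p$ levels. Number its gaps and levels from the bottom as \emph{slots} $0,1,\dots,2p$, so that the even slots are the gaps. In a ranking that extends $\sigma$, every vertex and every level lies in one slot.

For $u,v\in Q$, write $u\equiv_jv$ if $u$ and $v$ have the same neighbors among the vertices of $X$ in slots $0,\dots,j$. List $X$ in nondecreasing order of $\sigma$. Sort $Q$ as $v_1,\dots,v_q$, lexicographically by the vectors of adjacencies to this list. Each relation $\equiv_j$ compares a prefix of these vectors. Therefore
\begin{equation}\label{eq:intervals}
\text{for every $j$, the classes of $\equiv_j$ are intervals of $v_1,\dots,v_q$.}
\end{equation}

\emph{States.} For $0\le i\le q$, let $Q^i=\{v_1,\dots,v_i\}$, $W^i=\bigcup_{u\in Q^i}C_u$ and $U^i=X\cup Q^i\cup W^i$. Let $\pi$ be an admissible ranking of $U^i$ that extends $\sigma$. A level is \emph{occupied} if it meets $Q^i$. An occupied level in slot $j$ is \emph{open} if $i<q$ and every $u\in Q^i$ on it satisfies $\mu_\pi(u,C_u)=0$ and $u\equiv_jv_{i+1}$. The \emph{state} of $\pi$ consists of:
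\begin{itemize}
\item for each slot $j$, the number $m_j$ of occupied levels and the number $a_j$ of open levels in it;
\item a bit $e$, equal to $1$ if some $u\in Q^i$ has $\mu_\pi(u,C_u)=2$;
\item for each $x\in X$, the marks $\mu_\pi(x,W^i)$ and $\mu_\pi(x,Q^i)$, and a bit $\lambda(x)$, equal to $1$ if some $u\in Q^i$ is non-adjacent to $x$ and has $u\le x$.
\end{itemize}
If $\mu_\pi(u,C_u)=2$, then $u$ is strictly below every other $u'\in Q^i$. Indeed, $u$ is tied with a neighbor $y\in C_u$, and $y-u-u'$ is a wedge.

The \emph{weight} of a state at stage $i$ is the sum of $\sgn\pi\,\sgn\sigma$ over the rankings $\pi$ with that state. At stage $0$, the all-zero state has weight $1$ and all others have weight $0$. At stage $q$, the entry $f_{Q\cup W,X}(\sigma,\mu)$ is the total weight of the states in which the larger of the two marks at $x$ equals $\mu(x)$ for every $x$. We now show how to pass from stage $i$ to stage $i+1$. Put $v=v_{i+1}$ and $C=C_v$.

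\emph{Signs.} A ranking $\pi'$ of $U^{i+1}$ that extends $\sigma$ has three restrictions: $\pi$ on $U^i$, $\rho$ on $X\cup Q^{i+1}$, and $\beta$ on $C\cup X+v$. Let $j$ be the slot of $v$, and let $\sigma_j$ be the resulting ranking of $X+v$. We will see that the admissibility and the state of $\pi'$ depend only on $(\pi,\rho,\beta)$. Apply Lemma~\ref{lem:glue} first to $\pi$ and $\rho$, and then to each of their common extensions and $\beta$. For any triple that agrees on the overlaps, this gives
\begin{equation}\label{eq:signs}
\sum_{\pi'}\sgn\pi'=\sgn\pi\cdot\big(\sgn\rho\,\sgn(\rho|_{X\cup Q^i})\big)\cdot\big(\sgn\beta\,\sgn\sigma_j\big).
\end{equation}
Given $\pi$, choosing $\rho$ means inserting $v$ into $\pi|_{X\cup Q^i}$, and the middle factor is the sign change of that insertion. The last factor, summed over the admissible $\beta$ with slot $j$ and marks $\mu=\mu_\beta(\cdot,C)$ on $X+v$, is the known entry $f_{C,X+v}(\sigma_j,\mu)$.

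\emph{Admissibility.} We claim that $\pi'$ is admissible if, and only if, $\pi$ and $\beta$ are admissible and the following hold.
\begin{enumerate}
\item[(A)] For each $x\in X$, the mark $\mu_\pi(x,W^i)$ does not clash with $\max\{\mu(x),\mu_{\sigma_j}(x,\{v\})\}$, and $\mu_\pi(x,Q^i)$ does not clash with $\mu(x)$.
\item[(B)] No non-neighbor $x\in X$ of $v$ has $v\le x$ and $\mu_\pi(x,Q^i)=2$. No neighbor $x\in X$ of $v$ has $x\sim v$ and $\lambda(x)=1$.
\item[(C)] If $v$ is placed on an occupied level, then that level is open and $\mu(v)=0$.
\item[(D)] If $e=1$, then $v$ is strictly above the lowest vertex of $Q^i$. If $\mu(v)=2$, then $v$ is strictly below all of $Q^i$.
\end{enumerate}
The wedges not checked by $\pi$ or $\beta$ are those that meet both $Q^i\cup W^i$ and $C+v$. The only edges between these two sets are the edges $uv$ with $u\in Q^i$, all of which are present. If the middle of such a wedge is in $X$, its ends lie in $W^i$ and $C+v$, or in $Q^i$ and $C$. By Observation~\ref{obs:marks}, (A) says that none of these wedges is violated.

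Each remaining wedge consists of an edge $uv$ with $u\in Q^i$ and a vertex $y$ adjacent to exactly one of $u,v$. Here $y$ is a neighbor of $u$ in $C_u$, a neighbor of $v$ in $C$, or a vertex of $X$. There are two ways to violate such a wedge. The first is that $u\sim v$ and $y\le v$, and (C) says exactly that this never happens. The second is that $y$ is tied with the middle and the other end is not above the middle. This is excluded exactly by (B) when $y\in X$, and by (D) when $y\notin X$. This proves the claim.

\emph{Transitions.} Fix a state, a slot $j$ and marks $\mu$. These determine whether (A) and (B) hold, and we discard the combination if they do not. We sum the middle factor of \eqref{eq:signs} over the insertions of $v$ in slot $j$ that satisfy (C) and (D).

An insertion on an occupied level that satisfies (C) also satisfies (D), because the lowest occupied level is not open when $e=1$. These insertions contribute
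\[
c_{\mathrm{old}}=-[\mu(v)=0]\,a_j .
\]
The number of other insertions is $b=m_j+1$ if $j$ is even, and $b=1-m_j$ if $j$ is odd. Each has sign change $(-1)^j$. The number $\ell$ of them that put $v$ below all of $Q^i$ is $1$ if $b\ge1$ and $m_{j'}=0$ for all $j'<j$, and is $0$ otherwise. By (D), they contribute
\[
c_{\mathrm{new}}=(-1)^j\big([e=0]\,\ell+[\mu(v)\ne2]\,(b-\ell)\big).
\]

In each of the two cases the next state is determined. In the second case, increase $m_j$ by $1$ and $a_j$ by $[\mu(v)=0]$. Then, in both cases, set $a_{j'}$ to $0$ for every slot $j'$ with $v_{i+2}\not\equiv_{j'}v$, and for every slot if $i+1=q$. This is correct by \eqref{eq:intervals}: if $v_{i+2}\not\equiv_{j'}v$, then no vertex of $Q^{i+1}$ is in the class of $v_{i+2}$. The bits and the marks are updated by taking maxima with the contributions of $v$ and $C$, which are determined by $j$ and $\mu$. If the old state has weight $z$, we add $z\,f_{C,X+v}(\sigma_j,\mu)\,c_{\mathrm{old}}$ and $z\,f_{C,X+v}(\sigma_j,\mu)\,c_{\mathrm{new}}$ to the respective next states. By \eqref{eq:signs}, this computes the weights at stage $i+1$.

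\emph{Cost.} There are at most $(|X|+1)^{|X|}$ rankings $\sigma$ and $q$ steps for each. A stage has at most $2\cdot18^{|X|}(q+1)^{4|X|+2}$ states. Each state is combined with at most $(2|X|+1)3^{|X|+1}$ pairs $(j,\mu)$. The stated bound follows.
\end{proof}

\subsection{Algorithm for counting MECs}

Root an apex decomposition of $G$. Let $S_t$ be the intersection of $B_t$ with the bag of its parent, with $S_t=\emptyset$ at the root. Let $C_t$ be the union of the bags in the subtree of $t$, with $S_t$ removed. Then $(C_t,S_t)$ is a piece.

\begin{algorithm}[ht]
\caption{Count$(t)$}\label{alg:count}
\KwIn{A node $t$ of a rooted apex decomposition of $G$}
\KwOut{The table $f_{C_t,S_t}$}
$X\leftarrow X_t\cup S_t$ and $Q\leftarrow Q_t\setminus S_t$\;
Compute $g\leftarrow f_{\emptyset,X}$, and $g_v\leftarrow f_{\emptyset,X+v}$ for each $v\in Q$, by introducing vertices\;
\ForEach{child $t'$ of $t$}{
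  $f\leftarrow\text{Count}(t')$\;
  \eIf{$S_{t'}\cap Q=\{v\}$ for some $v$}
  {Introduce vertices into $f$ until its boundary is $X+v$, and join it to $g_v$\;}
  {Introduce vertices into $f$ until its boundary is $X$, and join it to $g$\;}
}
If $Q\neq\emptyset$, apply Lemma~\ref{lem:clique} to the tables $g_v$ and join the result to $g$\;
Forget the vertices of $X\setminus S_t$ in $g$\;
\KwRet{$g$}\;
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:count} returns $f_{C_t,S_t}$. In particular, at the root it returns $|\MEC G|$.
\end{lemma}

The decomposition need not be supplied with the input.

\begin{lemma}\label{lem:decomp}
Given an $n$-vertex graph $G$ of apex width $w$, an apex decomposition of width at most $14w+6$ with at most $n$ nodes can be found in time $2^{O(w)}n^{O(1)}$.
\end{lemma}

\section{Time Complexity}\label{sec:time}

\begin{lemma}\label{lem:time}
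Let $G$ have $n$ vertices and clique number $\omega$. On an apex decomposition of width $w'$ with at most $n$ nodes, Algorithm~\ref{alg:count} performs $(\omega+w'+2)^{O(w'+1)}n$ arithmetic operations, on integers with $O(n\log n)$ bits.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $G$ be any graph with $n$ vertices, clique number $\omega$, treewidth $k$ and apex width $w$. Then $|\MEC G|$ can be computed from $G$ in time $(\omega+w)^{O(w)}n^{O(1)}$, and hence in time $(k+1)^{O(w)}n^{O(1)}$.
\end{theorem}

Together with Observation~\ref{obs:width}, this gives the following.

\begin{corollary}
The MECs of a block graph can be counted in polynomial time. If $G$ becomes a block graph after the deletion of $h$ vertices, its MECs can be counted in time $n^{O(h+1)}$.
\end{corollary}

The next bound charges unit cost for arithmetic, as does the analysis of \citet{sharma2023}. For trees it is $O(n)$.

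\begin{theorem}\label{thm:chordal}
The MECs of a chordal graph with $n$ vertices and treewidth $k\ge1$ can be counted with $k^k2^{O(k)}n$ arithmetic operations, on integers with $O(n\log n)$ bits.
\end{theorem}

Both algorithms have matching lower bounds on chordal graphs.

\begin{theorem}\label{thm:eth}
Consider Problem~\ref{prob:count} on chordal graphs that have a clique tree in which adjacent bags share at most two vertices. This problem is \#P-complete under polynomial-time Turing reductions. Under ETH, it cannot be solved in time $F(w)n^{o(w)}$ for any computable function $F$, where $w$ is the apex width.
\end{theorem}

In particular, if Definition~\ref{def:apex} allowed $|Q_t\cap B_{t'}|\le2$, the problem would be \#P-hard already at width zero.

\begin{theorem}\label{thm:seth}
Under SETH, there is no $\varepsilon>0$ for which the MECs of chordal graphs of treewidth $k$ can be counted in time $k^{(1-\varepsilon)k}n^{O(1)}$.
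\end{theorem}

\section{Supplementary Material}

\subsection{Omitted proofs of Section~\ref{sec:counting}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\emph{Introduce.} The vertex $v$ has no neighbor in $C$. So a wedge of $G[C\cup S+v]$ lies in $C\cup S$, lies in $S+v$, or has the form $a-s-v$ with $a\in C$ and $s\in S$. By Observation~\ref{obs:marks} and Lemma~\ref{lem:glue},
\[
f_{C,S+v}(\sigma,\mu)=f_{C,S}(\sigma|_S,\mu|_S)
\]
if $\sigma$ is admissible, $\mu(v)=0$, and $\mu(s)$ does not clash with $\mu_\sigma(s,\{v\})$ for any $s\in S$. All other entries are zero.

\emph{Join.} No edge joins $C$ and $C'$. So a wedge that meets both sets has the form $a-s-a'$ with $s\in S$. By Observation~\ref{obs:marks} and Lemma~\ref{lem:glue},
\[
f_{C\cup C',S}(\sigma,\mu)=\sum f_{C,S}(\sigma,\mu')\,f_{C',S}(\sigma,\mu''),
\]
where the sum is over the pairs $(\mu',\mu'')$ that clash at no vertex and have pointwise maximum $\mu$.

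\emph{Forget.} Grouping the rankings by their restrictions and marks on $S+v$ gives
\[
f_{C+v,S}(\sigma,\mu)=\sum\sgn\sigma\,\sgn\sigma'\,f_{C,S+v}(\sigma',\mu').
\]
The sum is over the pairs $(\sigma',\mu')$ with $\sigma'|_S=\sigma$ and $\max\{\mu'(s),\mu_{\sigma'}(s,\{v\})\}=\mu(s)$ for all $s\in S$.

In each case there are at most $m^m9^m$ terms over all entries, and each takes $m^{O(1)}$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
We use induction from the leaves. The sets $C_{t'}$ of the children of $t$ are pairwise disjoint and avoid $B_t$. Together with $B_t\setminus S_t$ they partition $C_t$. By Definition~\ref{def:apex}, each $S_{t'}$ lies in $X$, or in $X+v$ for a unique $v\in Q\cap S_{t'}$. After the loop, $g_v$ is therefore the table of $(C_v,X+v)$, where $C_v$ is the union of the sets $C_{t'}$ with $v\in S_{t'}$. The table $g$ accounts for the other children.

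A vertex $v\in Q$ is not in $S_t$, so all its neighbors lie in $B_t\cup C_v$. Hence $(Q\cup\bigcup_vC_v,X)$ is a piece, and Lemma~\ref{lem:clique} applies. After the last join, $g$ is the table of $(C_t\setminus X,X)$. The vertices of $X\setminus S_t$ have all their neighbors in $C_t\cup S_t$, so they may be forgotten. This leaves $f_{C_t,S_t}$. At the root, this is $f_{V_G,\emptyset}$, and Theorem~\ref{thm:formula} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We adapt the separator recursion of \citet{rs1995}. We describe a procedure that is given an integer $w$ and succeeds whenever $w(G)\le w$. Any decomposition that it returns has width at most $14w+6$. We run it for $w=0,1,2,\dots$ until it succeeds.

Put $s=9w+6$. A recursive call receives a nonempty connected set $C$ with $|N(C)|<s$. It returns a rooted apex decomposition of $H=G[C\cup N(C)]$ in which all vertices of $N(C)$ are apices of the root. We make one initial call for each component of $G$, and link the resulting trees arbitrarily.

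Let $S$ consist of $N(C)$ and one vertex of $C$. A \emph{candidate} is the empty set, a single vertex of $H$, or a set $N_H[u]\cap N_H[v]$ for an edge $uv$ of $H$. For each candidate $Y$ we look for three sets.
\begin{enumerate}
\item A set $Z_1\subseteq Y$ of size at most $2w$ such that $Y\setminus Z_1$ is a clique. We try the union of a maximal family of disjoint non-adjacent pairs in $Y$.
\item A set $Z_2$ of size at most $2w$ that meets all paths between distinct vertices of $Y$ in $H_Y$, the graph obtained from $H$ by deleting the edges inside $Y$. We use Theorem~\ref{thm:gallai}.
\item A set $Z_3$ of size at most $w$ such that every component of $H-Y-Z_3$ has at most $2s/3$ vertices of $S$. We try all partitions of $S\setminus Y$ into two parts of size at most $2s/3$. For each, we use maximum flow to find a smallest vertex set that meets all paths between the two parts in $H-Y$.
\end{enumerate}
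This takes time $2^{O(w)}n^{O(1)}$.

Suppose that $w(G)\le w$. We show that all three searches succeed for some candidate. By Observation~\ref{obs:width}, $H$ has an apex decomposition of width at most $w$. As in every tree decomposition, there is a bag $B=X\cup Q$ such that each component of $H-B$ has at most $|S|/2\le s/2$ vertices of $S$ \citep[Chapter 7]{cygan2015}. The neighbors of such a component lie in the intersection of $B$ with one adjacent bag. So each component has at most one neighbor in $Q$.

Take $Y=Q$ if $|Q|\le1$, and otherwise take $Y=N_H[u]\cap N_H[v]$ for distinct $u,v\in Q$. In both cases $Q\subseteq Y\subseteq B$. Every non-adjacent pair in $Y$ meets $X$, so the first search succeeds. Every path of $H_Y$ between distinct vertices of $Y$ meets $X$, since otherwise some component of $H-B$ would have two neighbors in $Q$. So the second search succeeds.

For the third, group the vertices of $S\setminus Y$ by the components of $H-B$, letting each one that lies in $X$ form its own group. The groups have size at most $s/2$ and total size at most $s$. They can be divided into two parts of size at most $2s/3$. This is clear if the total is at most $2s/3$. Otherwise, take as one part a group of size at least $s/3$, or, if there is none, add groups until the size first reaches $s/3$. The set $X\setminus Y$ meets all paths between the two parts in $H-Y$, so the third search succeeds.

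Now take any candidate for which all three searches succeed. Create a root with apices $X^*=S\cup Z_1\cup Z_2\cup Z_3$ and clique $Q^*=Y\setminus X^*$. Then $|X^*|\le s+5w=14w+6$. Let $C'$ be a component of $H-(X^*\cup Y)$. Since $C'\subseteq C$, all its neighbors in $G$ lie in $H$, and hence in $S\cup Y\cup Z_2\cup Z_3$. At most one of them is in $Y\setminus Z_2$, and at most $2s/3$ are in $S\setminus(Y\cup Z_3)$. Therefore
\[
|N(C')|\le 3w+1+2s/3=s-1 .
\]
We call the procedure on each such $C'$ and attach the result below the root. The new child bag meets the root bag exactly in $N(C')$. This set consists of apices of the child and has at most one vertex in $Q^*$. So the result is an apex decomposition of $H$.

The vertex of $C$ that is added to $S$ is different in every call. Hence there are at most $n$ calls and at most $n$ nodes.
\end{proof}

\subsection{Omitted proofs of Section~\ref{sec:time}}

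\begin{proof}[Proof of Lemma~\ref{lem:time}]
At each node we have $|X|\le w'+1$, because $|S_t\cap Q_t|\le1$. Also $|Q|\le\omega$. The whole run applies Lemma~\ref{lem:clique} at most $n$ times. It applies Lemma~\ref{lem:basic} $O(\omega(w'+2)n)$ times, to boundaries of size at most $w'+2$. This gives the number of operations. Each table entry and each weight is a signed count of at most $n^n$ rankings. Each intermediate value is a sum of $n^{O(n)}$ terms of absolute value $n^{O(n)}$. So $O(n\log n)$ bits suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:correct}, \ref{lem:decomp} and~\ref{lem:time}, with $w'\le14w+6$. The running time is $n^{O(1)}$ if $w=0$, and $(\omega+w)^{O(w)}n^{O(1)}$ otherwise. Finally, $\omega+w\le2k+1\le(k+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
Compute a clique tree in time $O(kn)$, and run Algorithm~\ref{alg:count} with $X_t=B_t$ and $Q_t=\emptyset$. It applies Lemma~\ref{lem:basic} $O(kn)$ times, with $m\le k+1$, and does not use Lemma~\ref{lem:clique}. The bit lengths are bounded as in Lemma~\ref{lem:time}.
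\end{proof}

Both lower bounds use the fact that a count of MECs can simulate order constraints. Let $P\subseteq V_G$, and let $A$ be a multiset of ordered pairs of adjacent vertices of $P$, listed with repetitions. An admissible ranking of $V_G$ is \emph{$P$-strict} if no vertex of $P$ is tied with a neighbor. It \emph{satisfies} the pair $(x,y)$ if $x<y$. Let $Z_i$ be the sum of the signs of the $P$-strict rankings that satisfy exactly $i$ pairs of $A$. A \emph{comparator} on $(x,y)$ consists of two new vertices $a,b$ and the edges $bx$, $by$, $ab$, $ay$.

\begin{lemma}\label{lem:simulate}
The numbers $Z_0,\dots,Z_{|A|}$ can be computed in polynomial time from the values $|\MEC{G'}|$ for $|A|+1$ graphs $G'$. Each $G'$ is constructed from $G$ in polynomial time, by attaching comparators to pairs of $A$ and leaves to vertices of $P$.
\end{lemma}
\begin{proof}
For $0\le j\le|A|$, obtain $G_j$ by attaching $j$ comparators for each occurrence of a pair in $A$. Let $Y_j$ be the sum of the signs of the $P$-strict rankings of $G_j$.

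A wedge whose middle is tied with no neighbor is never violated. So the only wedge to be checked in a comparator is $x-b-a$. Given the order of $x$ and $y$, the vertex $b$ goes into one of three gaps. Then $a$ may go into one of four gaps or be tied with $x$, which gives the signed total $3$. It may also be tied with $b$, with factor $-1$, provided that $b<x$. The comparator thus contributes $9-1=8$ if $x<y$, and $9-2=7$ otherwise. By Lemma~\ref{lem:glue} these contributions multiply, and
\[
Y_j=7^{j|A|}\sum_{i=0}^{|A|}Z_i\,(8/7)^{ij}.
\]
This is a nonsingular Vandermonde system for the numbers $Z_i$.

To compute $Y_j$, obtain $G'$ from $G_j$ by attaching $L$ leaves to each $v\in P$. Fix an admissible ranking $\pi$ of $G_j$, and let $\eta$ be the mark of $v$ with respect to all other vertices of $G_j$. By Lemma~\ref{lem:glue}, each leaf contributes $1$, $-1$ or $1$ according as it is below, tied with or above $v$. Every wedge containing one of these leaves has middle $v$. There are three cases.
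\begin{itemize}
\item If $\eta=2$, all leaves must be above $v$, and the total is $1$.
\item If $\eta=1$, no leaf may be tied with $v$, and the total is $2^L$.
\item If $\eta=0$, one leaf may also be tied while all others are above, and the total is $2^L-L$.
\end{itemize}
After division by $2^L$, each total lies in $[0,1]$ and is within $L2^{-L}$ of $[\eta\ne2]$. If $G_j$ has $n_j$ vertices, Theorem~\ref{thm:formula} gives
\[
\big|\,2^{-L|P|}\,|\MEC{G'}|-Y_j\,\big|\le n_j^{\,n_j+1}L2^{-L}.
\]
For a suitable $L$ polynomial in $n_j$, the right side is less than $1/2$, and rounding recovers $Y_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Each MEC is represented by a unique essential graph, and essential graphs can be recognized in polynomial time by the characterization of \citet{andersson1997}. So the problem is in \#P.

We reduce from computing the number $c$ of $h$-cliques in a graph $H$ on $\{1,\dots,q\}$, where $2\le h\le q$. This is \#P-hard, because counting independent sets is \citep{provan1983}. Under ETH, deciding whether $c>0$ is impossible in time $F(h)q^{o(h)}$ \citep{chen2006}.

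Put $m=2hq+1$. We compute $c$ modulo a prime $p>2m^2$. The first $h$ such primes are polynomially bounded in $q$, and their product exceeds $q^h\ge c$. So the Chinese remainder theorem then recovers $c$.

\emph{The central clique.} Start with a clique $K$ consisting of vertices $x_1,\dots,x_h$, another $m-h-1$ vertices called \emph{fillers}, and some \emph{testers}, specified below. Put the pairs $(x_i,x_{i+1})$ into $A$. The set $P$ will contain all vertices of the constructed graph except the testers. We evaluate $Z_{|A|}$, in which all pairs of $A$ must be satisfied.

The $m-1$ vertices of $K\cap P$ are then linearly ordered, with $x_1<\dots<x_h$. Say that a gap of this order is in \emph{zone} $l$ if exactly $l$ of the $x_i$ lie below it. Let $y_l$ be the number of gaps in zone $l$. Each vector $(y_0,\dots,y_h)$ of positive integers with sum $m$ arises from exactly $(m-h-1)!$ orders.

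\emph{Gadgets.} A gadget of size $j\ge0$ for a tester $v$ is a clique of $j$ new vertices, all joined to $v$ and possibly to one $x_i$. In a $P$-strict ranking, only edges between testers can have tied ends. So admissibility imposes a single condition: if $v$ is tied with another tester, then all vertices of its gadgets lie above $v$. We use three types of gadgets. The following table counts their permitted linear orders, given the order of $v$ and $x_i$. By Lemma~\ref{lem:glue}, the counts of different gadgets multiply.
\[
\begin{array}{c|c|c|c|c}
\text{type}&\text{joined to}&\text{pairs added to }A&v\text{ not tied with a tester}&v\text{ tied with a tester}\\\hline
1&v&\text{none}&(j+1)!&j!\\
2&v,\,x_i&(x_i,u)\text{ for each new }u&j!\,(j+1)^{[x_i<v]}&j!\\
3&v,\,x_i&\text{none}&(j+2)!/2&j!\,(j+1)^{[v<x_i]}
\end{array}
\]

Let $\gamma_0,\dots,\gamma_h$ be nonzero residues modulo $p$ such that no ratio $r_i=\gamma_i/\gamma_{i-1}$ equals $-1$. For each $1\le i\le h$, give $v$ two gadgets on $x_i$:
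\begin{itemize}
\item one of type 2, with $j+1\equiv r_i$ and $0\le j\le p-2$;
\item one of type 3, with $j+1\equiv r_i^{-1}$ and $0\le j\le p-3$.
\end{itemize}
All their counts are nonzero modulo $p$. If $v$ is in zone $l$, the product of the counts is congruent to $\alpha\gamma_l$ when $v$ is not tied with a tester, and to $\beta\gamma_l$ when it is. Here $\alpha$ and $\beta$ are nonzero and do not depend on $l$. Add a gadget of type 1 with $j+1\equiv\beta/\alpha$ and $0\le j\le p-2$. In both cases the product is now $\kappa\gamma_l$, for one nonzero constant $\kappa$.

Modulo $p$, the weight of a tester therefore depends only on its zone. By Lemma~\ref{lem:glue}, for each assignment of the testers to gaps of the order on $K\cap P$, the signs of the corresponding rankings of $K$ add up to $1$. So the sum over the testers factorizes, and $v$ contributes $\kappa\sum_l\gamma_ly_l$. By Fermat's little theorem, $p-1$ identical testers together contribute $[\sum_l\gamma_ly_l\not\equiv0]$.

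\emph{The testers.} Let $1\le i<i'\le h$, and let $a,b\in\{1,\dots,m-1\}$ be such that $ab$ is not an edge of $H$. This includes the cases $a=b$ and $\max\{a,b\}>q$. For each such choice, create $p-1$ testers with
\[
\gamma_l=m\,[l=i]+m^2\,[l=i']-a-mb .
\]
Each $\gamma_l$ is congruent to $-a$ modulo the odd number $m$, and $|\gamma_l|<m^2$. Hence $\gamma_l$ and $\gamma_{l-1}+\gamma_l$ are nonzero integers of absolute value less than $p$, as required. Moreover,
\[
\sum_l\gamma_ly_l=m\,(y_i+my_{i'}-a-mb).
\]
Since $1\le y_i,y_{i'}\le m-1$, this vanishes modulo $p$ exactly when $(y_i,y_{i'})=(a,b)$. Thus a vector $y$ survives all tests exactly when $y_1,\dots,y_h$ list the vertices of an $h$-clique of $H$. Each such list determines a positive $y_0$. Consequently
\[
Z_{|A|}\equiv(m-h-1)!\;h!\;c\pmod p ,
\]
and Lemma~\ref{lem:simulate} yields $c$ modulo $p$.

\emph{The queried graphs.} They have size $q^{O(1)}$. Each is built from $K$ by repeatedly attaching a clique along a vertex or an edge, so it belongs to the stated class. The first entry of every pair of $A$ is some $x_i$. After $x_1,\dots,x_h$ are deleted, every gadget, comparator and leaf is therefore a clique attached along at most one vertex, and a block graph remains. By Observation~\ref{obs:width}, the apex width is at most $h$. Both claims follow.
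\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
The route through constraints on a linear order follows the ETH lower bounds of \citet{kim2013} and \citet{bonamy2018}. Here we also have to control the constant in the exponent.

We apply Lemma~\ref{lem:simulate} with $P=V_G$. By \eqref{eq:pattern}, applied to patterns whose cells are single vertices, $Z_i$ is then the number of acyclic orientations that agree with exactly $i$ pairs of $A$. So counts of MECs determine the largest number of pairs that a linear order of $V_G$ can satisfy.

Let $\varphi$ be an $r$-CNF formula on $\nu$ variables, with $r$ fixed and $\nu$ large. Put $g=\lfloor\log_2\nu-2\log_2\log_2\nu\rfloor$, $q=2^g$ and $h=\lceil\nu/g\rceil$. Split the variables into $h$ groups of size $g$, adding dummy variables if needed. Number the assignments of each group by $1,\dots,q$. The multiset $A$ will consist of \emph{hard} and \emph{soft} pairs. Each hard pair is repeated once more than the total number of soft pairs.

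\emph{Encoding assignments.} Take a clique $K=\{z_1,\dots,z_h,t_0,\dots,t_q\}$. Add hard pairs that require $t_0<\dots<t_q$ and $t_0<z_i<t_q$ for all $i$. We read $t_{b-1}<z_i<t_b$ as giving assignment $b$ to group $i$. Consider a clause of $\varphi$ and a choice of assignments $b_i$, for the groups $i$ that it meets, which falsifies the clause. This choice is excluded by the disjunction
\[
\bigvee_i\big((z_i<t_{b_i-1})\vee(t_{b_i}<z_i)\big).
\]
We obtain $\nu^{O(r)}$ disjunctions, each with at most $2r$ inequalities. They can all be satisfied together with the hard pairs if, and only if, $\varphi$ is satisfiable.

\emph{Separating the inequalities.} For each disjunction $\bigvee_{l=1}^s(u_l<v_l)$, add new vertices $u'_l,v'_l$ for $1\le l\le s$, and make them a clique together with all the $u_l$ and $v_l$. Add hard pairs that require the sets
\[
\{u_1,v_1,\dots,u_s,v_s\},\quad\{u'_1,v'_1\},\quad\dots,\quad\{u'_s,v'_s\}
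\]
to appear one after another in this order. Replace the disjunction by $\bigvee_l(u'_l<v'_l)$ and the $s$ disjunctions $(u_l<v_l)\vee(v'_l<u'_l)$. This preserves satisfiability. In any order that satisfies the hard pairs, the inequalities of each new disjunction span pairwise disjoint intervals.

\emph{Soft pairs.} For each new disjunction $\bigvee_{l=1}^{s'}(a_l<b_l)$, add a vertex $c$ adjacent to all the $a_l$ and $b_l$, which form a clique. Add the soft pairs $(a_l,c)$ and $(c,b_l)$. If $c$ is not between $a_l$ and $b_l$, exactly one of these two pairs is satisfied. If $c$ is between them, both are satisfied when $a_l<b_l$, and neither is otherwise. The intervals are disjoint, so the best position of $c$ satisfies $s'+1$ pairs if the disjunction is true, and $s'$ pairs if it is false.

An order that violates a hard pair loses more than all soft pairs together. Hence $\varphi$ is satisfiable if, and only if, some order satisfies a number of pairs equal to the number of hard pairs, counted with repetitions, plus $\sum(s'+1)$ over the new disjunctions.

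The graph is built from $K$ by attaching cliques of size at most $8r$ along cliques. The same is true of the graphs queried in Lemma~\ref{lem:simulate}. These graphs are therefore chordal, have $\nu^{O(r)}$ vertices, and have treewidth
\[
k=h+q=(1+o(1))\,\nu/\log_2\nu .
\]
Thus $k^k\le2^{(1+o(1))\nu}$. An algorithm with running time $k^{(1-\varepsilon)k}n^{O(1)}$, where $0<\varepsilon<1$, would solve $r$-SAT in time $2^{(1-\varepsilon+o(1))\nu}$ for every fixed $r$. This contradicts SETH.
\end{proof}

\end{document}
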